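\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\operatorname{unit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Computational Threshold of Crowdsourced PAC Learning\\ under Per-Worker Task Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study PAC learning from a crowd whose workers have unknown individual noise rates and will each label at most $B$ points. For every list of noise rates, we determine up to logarithmic factors when learning to constant accuracy is possible and when it is possible in polynomial time. The two answers differ. Efficient learning is governed by one explicit number, which we call the bottleneck of the crowd. When it is large, alternating between weighted voting and testing workers succeeds. When it is small, no efficient learner beats random guessing, however it assigns tasks, assuming a bipartite planted clique conjecture of Brennan and Bresler. As a consequence, efficiency can nearly square the number of workers required. The same threshold gives the number of gold labels that an efficient learner needs, in crowds where an inefficient learner needs none.
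\end{abstract}

\section{Introduction and previous work}

\subsection{Overview}

Heinecke and Reyzin~\cite{HR} showed that a learner facing a noisy crowd can manufacture its own ground truth. It labels a few points by majority vote, uses them to find the good workers, and has those workers label the training set. Their motivating case is a large crowd with few experts, and they also consider workers who stop after $B$ tasks. The first step, however, assumes that the majority vote is reliable, which can fail when experts are rare. We ask which crowds allow an efficient learner to do without ground truth, and how much ground truth the other crowds require.

Let worker $i$ have noise rate $\eta_i\le 1/2$ and \emph{skill} $\theta_i=1-2\eta_i$, and let $\mu$ be the average skill of the $n$ workers. Suppose the learner has $G\ge0$ gold labels. Define the \emph{strength above $\tau$} and the \emph{bottleneck} by
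\begin{equation}\label{eq:def}
S(\tau)=n\mu^2+\sum_{i:\,\theta_i>\tau}\theta_i^2,
\qquad
\Gamma=\min_{\tau\ge B^{-1/2}}\ \tau^2\bigl(G+B\tau^2+B\,S(\tau)\bigr).
\end{equation}
Consider a class of VC dimension $d\ge B$ for which consistent hypotheses are easy to find, such as halfspaces. Take constant accuracy and $G\ll d$. Ignoring logarithmic factors, Theorems~\ref{thm:upper}, \ref{thm:stat} and~\ref{thm:hard} say that for every crowd:
\begin{enumerate}
\item Learning is possible if and only if $B\,S(B^{-1/2})\gtrsim d$.
\item Learning is possible in polynomial time if and only if, in addition, $\Gamma\gtrsim1$.
\end{enumerate}
The necessity of $\Gamma\gtrsim1$ rests on the conjecture stated in Section~\ref{sec:model}. Everything else is unconditional.

The formula for $\Gamma$ has a direct reading. Recognizing a worker of skill $\tau$ takes about $1/\tau^2$ correct labels or their equivalent, and there are three sources of these. The gold set supplies $G$. The answers of a peer of skill $\tau$ are worth $B\tau^2$. A vote of the crowd, with extra weight on the better workers already recognized, is worth $B\,S(\tau)$. Our algorithm uses these sources to work its way down from the best workers to the weakest useful ones. Our lower bound says that if the three sources fall short at even one skill level, then every efficient method fails.

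\subsection{Previous work}

\paragraph{PAC learning from crowds.}
The noise model is that of Angluin and Laird~\cite{AL}, with one rate per worker as in Dawid and Skene~\cite{DS}. The closest work is~\cite{HR}, which proves upper bounds only. Awasthi et al.~\cite{ABHM} and Zeng and Shen~\cite{ZS} allow adversarial workers. There, trusted labels are used to tell the truth from a consistent lie. Here no worker is worse than random, and the need for trusted labels is computational.

\paragraph{Aggregating labels.}
Alternating between estimates of labels and of skills goes back to~\cite{DS}. Versions of this idea are analyzed under sufficient conditions on the crowd in~\cite{KOS,GZ,ZCZJ}, and Bonald and Combes~\cite{BC} estimate skills from pairwise agreement. Our algorithm is built from these ideas. Ok et al.~\cite{OOSY} show that there is no computational gap in a range of sparse assignments. Schmidt and Zdeborov\'a~\cite{SZ} find a phase, for dense random assignments and mostly uninformative workers, in which approximate message passing is suboptimal. This is the closest earlier evidence for a gap. It concerns one algorithm and a fixed assignment scheme, whereas our bound covers all efficient algorithms, adaptive assignments, and arbitrary skills.

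\paragraph{Average-case reductions.}
We use the standard tools of turning edges into Gaussians, cloning Gaussians, and applying a linear map and then whitening~\cite{MW,BBH,BB}. Nonnegative skills create a known obstacle: the signal can be easy to detect while it is still hard to recover. For planted dense subgraphs, Schramm and Wein~\cite{SW} establish such a gap for low-degree polynomials, and Bresler and Jiang~\cite{BJ} obtain part of it by a reduction that centers the signal. We center the signal at its posterior mean after a sequence of Gaussian observations, a device modeled on Eldan's stochastic localization~\cite{El}.

\section{Model and preliminaries}\label{sec:model}

Let $\mathcal C$ be a class of $\pm1$-valued functions on $X$ with VC dimension $d$, let $c\in\mathcal C$ be the target, and let $\mathcal D$ be a distribution on $X$. Worker $i$ answers $w_i(x)=c(x)e_i(x)$, where the $e_i(x)$ are independent signs with mean $\theta_i\in[0,1]$. As in~\cite{HR}, the noise is persistent: repeating a question gives the same answer.

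The learner draws unlabeled points from $\mathcal D$ and adaptively assigns drawn points to workers, at most $B$ to each. The first $G$ distinct points drawn are \emph{gold} and come with their true labels, where $0\le G\le B$. We assume that no point has probability greater than $1/B$. A condition of this kind is needed for the limit $B$ to be meaningful, since under a point mass each worker can give only one answer.

Classification noise results are usually stated in terms of an upper bound on the noise rate. We do the same for crowds.

\begin{definition}
A \emph{profile} is a list $\theta_1\ge\dots\ge\theta_n$ in $[0,1]$. A crowd of $n$ workers \emph{meets} $\theta$ if its $j$th largest skill is at least $\theta_j$ for every $j$. An algorithm \emph{$(\epsilon,\delta)$-learns $\mathcal C$ from $\theta$} if, for every target, every distribution as above, and every crowd that meets $\theta$, it outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.
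\end{definition}

Both $S$ and $\Gamma$ are nondecreasing in each skill. The minimum in~\eqref{eq:def} is attained at $B^{-1/2}$ or at some $\theta_i$. Our algorithms do not know the profile. Our lower bounds hold for learners that know it and that may output hypotheses outside $\mathcal C$.

Our hardness assumption concerns bipartite graphs with $n$ left vertices and $n'$ right vertices, where the right side is divided into $\kappa$ known parts of equal size. In the \emph{null} case the edges are independent fair coins. In the \emph{planted} case we also add all edges between a uniformly random set $P$ of $k$ left vertices and a set $Q$ consisting of one uniformly random vertex from each right part.

\begin{conjecture}[$k$-BPC; Brennan and Bresler~{\cite[Conjecture 2.3]{BB}}]
If $n$ and $n'$ are polynomially related, $k=o(\sqrt n)$ and $\kappa=o(\sqrt{n'})$, then no polynomial-time test distinguishes the two cases with advantage bounded away from zero.
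\end{conjecture}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\one$ for the all-ones vector, and $\one_P$ for the indicator of $P$. We set $\unit(v)=v/\|v\|$ and $\unit(0)=0$.

\subsection{Baseline approaches}

Suppose that $N\ge B$ correct labels are needed. Unweighted majority votes produce them when $Bn\mu^2\gtrsim N$ (see Lemma~\ref{lem:label}). The algorithm of~\cite{HR} votes only on a small test set, but still requires $n\mu^2\gtrsim1$. If a fraction $\varphi$ of the workers have skill $\gamma$ and the others guess, this means $n\gtrsim1/(\varphi^2\gamma^2)$. In contrast, a learner who knew the experts could label $B$ points with $n\approx1/(\varphi\gamma^2)$. The question is when the second factor of $1/\varphi$ can be avoided.

\section{Crowdsourced learning algorithm}

\begin{algorithm}[h]
\caption{Learning by repeated voting and testing (informal)}
\nl for each worker, form a starting vote that combines that worker, the whole crowd, and the workers who do well on the gold points\\
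\nl score all workers against each vote on fresh points and reweight them; repeat until some vote has a large margin\\
\nl use that vote to estimate all skills, label the sample with random weighted teams, and return a consistent hypothesis\\
\end{algorithm}

By monotonicity, we may assume in this section that $\theta$ lists the actual skills. Let $N\ge B$ be a sample size at which, with probability $1-\delta/2$, every hypothesis in $\mathcal C$ consistent with the true labels has error at most $\epsilon$. By~\cite{BEHW}, we can take
\[
N=\max\Bigl\{B,\ O\Bigl(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Bigr)\Bigr\}.
\]
Let $L=\lceil C_0\ln(2nN/\delta)\rceil$ for a large absolute constant $C_0$, and let $S^*=S(9L/\sqrt B)$. Throughout this section we assume
\begin{equation}\label{eq:cap}
B\,S^*\ge200\,LN.
\end{equation}
In particular $S^*\ge200L$. Until Lemma~\ref{lem:label} we also assume $B>81L^2$.

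A \emph{batch} is a set of $T=\lfloor B/(4L)\rfloor\ge B/(8L)$ unused points, each of which is given to every worker. The analysis uses a number of concentration bounds that is polynomial in $n$, $N$ and $L$, each failing with probability $O(e^{-L/2})$. Their total failure probability is at most $\delta/2$, and Lemmas~\ref{lem:cascade} and~\ref{lem:weights} are stated on the event that they all hold.

\subsection{Weighted majority voting}

A \emph{vote} is a nonnegative unit vector $u\in\mathbb R^n$. Its \emph{quality} is $\rho(u)=\ip u\theta$, and it labels $x$ by the sign of $\ip u{w(x)}$, where $w(x)=(w_i(x))_i$. On a batch, we define its margin and the score it gives to worker $i$ by
\[
M(u)=\frac1T\sum_x|\ip u{w(x)}|,\qquad
\hat m_i(u)=\frac1T\sum_x w_i(x)\sum_{j\ne i}u_jw_j(x).
\]

\begin{lemma}\label{lem:vote}
Let $u$ be a vote of quality $\rho$ that is independent of the answers on the batch.
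\begin{enumerate}
\item[(a)] It mislabels each point with probability at most $e^{-\rho^2/2}$.
\item[(b)] $|M(u)-\rho|\le\sqrt L$, except with probability $(2e^{-L/2})^T$.
\item[(c)] $|\hat m_i(u)-\theta_i(\rho-u_i\theta_i)|\le\sqrt{(1+\rho^2)L/T}$, except with probability $2e^{-L/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $D_x=\ip u{e(x)}-\rho$ is subgaussian with variance proxy $1$, which gives (a). We have $T|M(u)-\rho|\le\sum_x|D_x|$. The right side is the maximum of $2^T$ signed sums, each with proxy $T$, which gives (b). For (c), each summand equals $e_i(x)(\rho-u_i\theta_i+D'_x)$, where $D'_x$ is centered, has proxy $1$, and is independent of $e_i(x)$. Conditioning on $e_i(x)$ shows that the centered summand has proxy at most $1+\rho^2$.
\end{proof}

We call a vote \emph{certified} if $M(u)\ge2\sqrt L$. By (b), every vote of quality at least $3\sqrt L$ is certified, and every certified vote has quality at least $\sqrt L$. By (a), a certified vote labels a fresh batch correctly.

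\subsection{Identifying good workers, one skill level at a time}

Let $[\hat m]_\Delta$ denote the vector $\hat m$ with all entries smaller than $2\Delta$ replaced by zero.

\begin{lemma}\label{lem:thr}
Suppose $m\ge0$ and $\|\hat m-m\|_\infty\le\Delta$. Then $v=[\hat m]_\Delta$ satisfies
\[
\ip vm\ge\tfrac12\|v\|^2,\qquad
\|v\|^2\ge\tfrac49\sum_{m_i\ge3\Delta}m_i^2,\qquad
\ip{\unit(v)}m^2\ge\tfrac19\sum_{m_i\ge3\Delta}m_i^2 .
\]
\end{lemma}

\begin{proof}
If $v_i\ne0$, then $m_i\ge v_i-\Delta\ge v_i/2$. If $m_i\ge3\Delta$, then $v_i\ge2m_i/3$. These give the first two inequalities, and the third follows from them.
\end{proof}

We now specify Steps 1 and 2. Give $G'=\min(G,T)$ gold points to every worker. Let $\hat\theta_i$ be the average of $w_i(x)c(x)$ on these points, and put $v^{\rm gold}=[\hat\theta]_{\sqrt{L/G'}}$, or $v^{\rm gold}=0$ if $G=0$. For each worker $j$ we maintain a vote $u$, which starts at
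\[
u^{(j)}=\unit\bigl(\one_{\{j\}}+\one/\sqrt n+\unit(v^{\rm gold})\bigr).
\]
Each round uses one new batch, shared by all $n$ votes. If some vote is certified, we stop. Otherwise, with $\Delta=4L/\sqrt T$, we update the $j$th vote by
\[
u\leftarrow\unit\Bigl(\unit\bigl([\hat m(u)]_\Delta\bigr)+u^{(j)}\Bigr).
\]

\begin{lemma}\label{lem:cascade}
If $\Gamma\ge10^7L^3$, then some vote is certified within $1+\log_2B$ rounds.
\end{lemma}

\begin{proof}
We follow the vote of the best worker. Put $\tau_0=\min(\theta_1,3\sqrt{L/G'})$, with $\tau_0=\theta_1$ if $G=0$. Hoeffding's inequality and Lemma~\ref{lem:thr} give
\begin{equation}\label{eq:start}
\rho(u^{(1)})^2\ge\frac19\Bigl(\theta_1^2+n\mu^2+\frac19\sum_{\theta_i>\tau_0}\theta_i^2\Bigr).
\end{equation}
If $\theta_1<B^{-1/2}$, then $n\mu^2=S^*\ge200L$, and this vote is certified at once. Otherwise $\tau_0\ge B^{-1/2}$. Let $\tau_r=2^{-r}\tau_0$. We claim that, as long as $\tau_r\ge B^{-1/2}$, the quality $\rho$ after $r$ updates satisfies
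\begin{equation}\label{eq:inv}
\rho^2\ \ge\ \frac{\theta_1^2+S(\tau_r)}{144}\ \ge\ \frac{\Gamma}{288\,B\tau_r^2}.
\end{equation}
The second inequality follows from~\eqref{eq:def}, because $\tau_r\le\theta_1$ and $G\tau_r^2\le72L^2\le\Gamma/2$. The first holds for $r=0$ by~\eqref{eq:start}.

Suppose that~\eqref{eq:inv} holds and that the current vote $u$ is not certified. Then $\rho<3\sqrt L$, so each score is within $\Delta$ of $m_i=\theta_i(\rho-u_i\theta_i)$. We have $0\le m_i\le\rho\theta_i$ for all $i$. At most one worker has $u_i\theta_i>\rho/2$, and all others have $m_i\ge\rho\theta_i/2$. By~\eqref{eq:inv} and $\Delta^2\le128L^3/B$, we have $\rho\tau_r/4\ge3\Delta$. Hence, with at most one exception, every worker with $\theta_i>\tau_{r+1}$ has $m_i\ge\rho\theta_i/2\ge3\Delta$. For $v=[\hat m(u)]_\Delta$, Lemma~\ref{lem:thr} gives
\[
\rho(\unit(v))^2\ge\frac{\ip{\unit(v)}m^2}{\rho^2}\ge\frac1{36}\Bigl(\sum_{\theta_i>\tau_{r+1}}\theta_i^2-\theta_1^2\Bigr).
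\]
The squared quality of the updated vote is at least $\frac14\bigl(\rho(\unit(v))^2+\rho(u^{(1)})^2\bigr)$. By~\eqref{eq:start}, this is at least $(\theta_1^2+S(\tau_{r+1}))/144$, which proves the claim.

At the last $r$ with $\tau_r\ge B^{-1/2}$, inequality~\eqref{eq:inv} gives $\rho^2\ge\Gamma/1152\ge9L$, so the vote is certified.
\end{proof}

\subsection{Labeling the sample}

\begin{lemma}\label{lem:weights}
From a correctly labeled batch we can compute $v\in[0,1]^n$ with $\ip v\theta\ge\frac12\|v\|^2$ and $\|v\|^2\ge\frac29S^*$.
\end{lemma}

\begin{proof}
The empirical skills $\hat\theta_i$ are accurate to within $\sqrt{L/T}\le3L/\sqrt B$, and their mean $\hat\mu$ is accurate to within $\sqrt{L/n}$. Let $v$ be the longer of $[\hat\theta]_{\sqrt{L/T}}$ and $[\hat\mu\one]_{\sqrt{L/n}}$. Apply Lemma~\ref{lem:thr} with $m=\theta$ and with $m=\mu\one$. A constant vector has the same inner product with $\theta$ as with $\mu\one$, so both candidates satisfy the first inequality. If $n\mu^2\ge S^*/2$, then $\mu\ge3\sqrt{L/n}$ and the second candidate is long enough. Otherwise the first is.
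\end{proof}

Split the at most $N$ points to be labeled into $J\le3N/B$ groups of size at most $\lceil B/2\rceil$. Assign each worker independently to one uniformly random group.

\begin{lemma}\label{lem:label}
Let $v$ satisfy the conclusion of Lemma~\ref{lem:weights} and be independent of the group assignment and of the answers on $x$. Then the $v$-weighted vote of the workers assigned to $x$ is wrong with probability at most $e^{-L/2}$.
\end{lemma}

\begin{proof}
Let $I_i$ indicate that worker $i$ is assigned to $x$. Then
\[
\E e^{-v_iI_ie_i(x)/4}
=1+\frac{\cosh(v_i/4)-1-\theta_i\sinh(v_i/4)}J
\le\exp\Bigl(\frac{v_i^2/16-\theta_iv_i/4}J\Bigr).
\]
Thus $\Pr[\sum_iv_iI_ie_i(x)\le0]\le\exp(-\|v\|^2/(16J))$, which is at most $e^{-L/2}$ by~\eqref{eq:cap}.
\end{proof}

\subsection{The learning guarantee}

\begin{theorem}\label{thm:upper}
Suppose that $B\,S(9L/\sqrt B)\ge200LN$.
\begin{enumerate}
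\item[(a)] The class $\mathcal C$ can be $(\epsilon,\delta)$-learned from $\theta$ without gold labels.
\item[(b)] If also $\Gamma\ge10^7L^3$, then $\mathcal C$ can be $(\epsilon,\delta)$-learned from $\theta$ with $G$ gold labels in time $\mathrm{poly}(n,N,L)$, plus one search for a hypothesis consistent with a correctly labeled sample.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw $N$ points, and continue if necessary until there are at least $B/2$ distinct ones. Each further draw is new with probability at least $1/2$, so $O(B+L)$ further draws suffice except with probability $e^{-L}$. It is enough to label all the distinct points correctly. If $B\le81L^2$, then $S^*=n\mu^2$, and Lemma~\ref{lem:label} applies to $v=\mu\one$, which is the unweighted vote. So assume $B>81L^2$.

For (b), find a certified vote by Lemma~\ref{lem:cascade}, label a fresh batch with it, and apply Lemma~\ref{lem:weights}. This takes at most $L$ batches, counting the gold points as one. Run this procedure twice, on disjoint sets of points apart from the shared gold points. Then label each point whose label was not given by Lemma~\ref{lem:label}, using the weights from a run that did not use that point. Each worker performs at most $2LT+\lceil B/2\rceil\le B$ tasks.

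For (a), we replace Lemma~\ref{lem:cascade} by a search. For each of the $2^T$ labelings of one batch, compute the vector $v$ of Lemma~\ref{lem:weights}, and test $\unit(v)$ on a second batch. Lemma~\ref{lem:vote}(b) holds for all these votes together, except with probability $(4e^{-L/2})^T$. The true labeling gives quality at least $\|v\|/2\ge\sqrt{S^*/18}\ge3\sqrt L$. Hence some vote is certified, and we continue as in (b).
\end{proof}

\section{Lower bounds}

In this section $\mathcal D$ is uniform on a shattered set $x_1,\dots,x_d$, with $d\ge B$, and the target labels $y\in\{\pm1\}^d$ are uniformly random.

\subsection{Learners with unlimited time}

\begin{theorem}\label{thm:stat}
If some algorithm $(1/4,1/4)$-learns $\mathcal C$ from $\theta$, then $G+1+512\,B\,S(B^{-1/2})\ge d/12$.
\end{theorem}

\begin{proof}
Let $\tau=B^{-1/2}$. Draw $J_1,\dots,J_n$ independently and uniformly from $[n]$, and set $\xi_i=\min(\theta_{\lceil J_i/16\rceil},\tau)$, so that $\E\xi_i\le16\mu$. Give worker $i$ skill $\theta_i$ if $\theta_i>\tau$, and skill $\xi_i$ otherwise. By a Chernoff bound, the probability that fewer than $j$ indices have $J_i\le16j$ is at most $e^{-7j}$. So this crowd meets $\theta$ with probability at least $0.999$, and the learner succeeds with probability at least $0.74$.

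Compare this experiment with one in which all first-time answers and all gold labels are fair coins. For fixed $y$, the transcript is a function of the draws, the learner's coins, the gold labels, and the $B$ successive error signs of each worker. The gold labels contribute at most $G\ln2$ to the KL divergence. A worker with $\theta_i>\tau$ contributes at most $B\theta_i^2$. For any other worker, we bound KL divergence by $\chi^2$ divergence and get
\[
\E(1+\xi\xi')^B-1\le2B(\E\xi)^2\le512B\mu^2 ,
\]
where $\xi,\xi'$ are independent copies of $\xi_i$ and we used $B\xi\xi'\le1$. The total is at most $G+512BS(\tau)$.

In the fair-coin experiment the output is independent of $y$, so it has error at most $1/4$ with probability at most $e^{-d/8}$. By data processing, the divergence is at least $0.74\,d/8-\ln2$.
\end{proof}

\subsection{A random crowd that meets the profile}

We turn to efficient learners. Consider a sequence of instances indexed by $n$ in which
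\begin{equation}\label{eq:hard}
n^{\Omega(1)}\le B\le d\le n^{O(1)}\qquad\text{and}\qquad\Gamma\le(\ln n)^{-30}.
\end{equation}
We assume that the parameters and the shattered set can be computed in polynomial time. Otherwise the conjecture should be read as one about circuits. As is usual for such reductions, we allow real arithmetic and Gaussian sampling. \emph{Negligible} means $n^{-\omega(1)}$, and \emph{whp} means except with negligible probability.

Let $\ell=\lceil\ln^2n\rceil$, let $\tau$ attain the minimum in~\eqref{eq:def}, and write $S=S(\tau)$. Since $B\tau^2\ge1$,
\begin{equation}\label{eq:small}
\tau^2+S\le B\tau^2(\tau^2+S)\le\Gamma=O(\ell^{-15}),\qquad G\tau^2\le\Gamma,\qquad G=o(d).
\end{equation}
The reduction will know the skills above $\tau$. We collect them in the vector $\theta^+$, with $\theta^+_i=\theta_i$ if $\theta_i>\tau$ and $\theta_i^+=0$ otherwise. The other skills will be sums over the planted left vertices.

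Let $k=\lfloor\sqrt n/\ell\rfloor$. Let $\pi$ be the law of a variable that equals $\min(\theta_J,\tau)$, for a uniform $J\in[n]$, with probability $\ell/k$, and equals $0$ otherwise. Define the tilted law $\pi_g(dx)\propto e^{gx}\pi(dx)$. Let $\nu_g$ be the law of a sum of $k$ independent draws from $\pi_g$, so that $\nu_g(dx)\propto e^{gx}\nu_0(dx)$, and let $A(g)$ be its mean. For $|g|\le1/\tau$ we have $d\pi_g/d\pi\le e$. Therefore
\begin{equation}\label{eq:tilt}
0\le A(g)\le e\ell\mu,\qquad A'(g)=k\operatorname{Var}(\pi_g)\le e\ell\mu\tau,\qquad
\nu_g\bigl((10\ell\tau,\infty)\bigr)\le e^{-\Omega(\ell)}.
\end{equation}
The last bound holds because the number of nonzero summands is binomial with mean at most $e\ell$.

For $r=0,\dots,\ell$, set
\[
\alpha_r=\frac{2^{-r}}{\ell^3\tau^2},\qquad\beta_r=\frac{2^{-r}}{\ell^7B\tau^2},\qquad\bar\alpha=\sum_r\alpha_r .
\]
Let $\xi\in\mathbb R^n$ have independent coordinates with law proportional to $e^{\bar\alpha x^2/2}\nu_0(dx)$ on $[0,10\ell\tau]$, and put $\vartheta=\theta^++\xi$. The factor $e^{\bar\alpha x^2/2}$ is there to cancel a term in a Gaussian likelihood. It is $1+o(1)$ on this interval, so $\xi$ can be sampled by rejection.

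\begin{lemma}\label{lem:meets}
Whp, a crowd with skills $\vartheta$ meets $\theta$. Moreover, $\|\vartheta\|_\infty=o(1)$.
\end{lemma}

\begin{proof}
Let $m_j=\min(\theta_j,\tau)$. Since $\theta^+$ accounts for the skills above $\tau$, it suffices that for each $j$ at least $j$ coordinates of $\xi$ are at least $m_j$. We have $\nu_0([0,m_j))\le(1-\ell j/(kn))^k\le e^{-\ell j/n}$. Truncation changes this probability negligibly, and reweighting by an increasing function can only lower it.

If $j\ge n/4$, then whp all coordinates are at least $m_j$. If $j<n/4$, the number of such coordinates is binomial with mean at least $\min(\ell j,n)/2\ge\max(2j,\ell/2)$, and a Chernoff bound applies. Finally, $\vartheta_i\le\sqrt S+10\ell\tau=o(1)$ by~\eqref{eq:small}.
\end{proof}

\subsection{Generating the easy part of the signal}

Let $z\in\{\pm1\}^B$ be uniform and independent of $\xi$, and let $\sigma^2=1/(4\ell)$. Our goal is to produce $\vartheta z^\top$ plus Gaussian noise of variance $\sigma^2$ without knowing $z$. For any vectors $a$ and $b$,
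\begin{equation}\label{eq:split}
\vartheta z^\top=(az^\top+\vartheta b^\top)-ab^\top+(\vartheta-a)(z-b)^\top.
\end{equation}
We will take the last term from the planted graph. This requires $a$ and $b$ to be almost exactly the means of $\vartheta$ and $z$ given everything the reduction knows. But producing $az^\top$ requires some information about $z$, which moves $b$, and producing $\vartheta b^\top$ in turn moves $a$. We resolve this with a sequence of geometrically weaker observations.

For $r=0,\dots,\ell$, let $\zeta_r\in\mathbb R^n$ and $\omega_r\in\mathbb R^B$ be independent standard Gaussian vectors, and define
\begin{align*}
U_r&=\xi+\alpha_r^{-1/2}\zeta_r,& g_r&=\sum_{s\le r}\alpha_sU_s,& a_r&=\theta^++A(g_r),& p_r&=a_r-a_{r-1},\\
V_r&=z+\beta_r^{-1/2}\omega_r,& h_r&=\sum_{s\le r}\beta_sV_s,& b_r&=\tanh(h_r),& q_r&=b_r-b_{r-1}.
\end{align*}
Functions act coordinatewise, and $a_{-1}=0$, $b_{-1}=0$. We will use~\eqref{eq:split} with $a=a_{\ell-1}$ and $b=b_{\ell-1}$.

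\begin{lemma}\label{lem:post}
Given all the $U_r$ and $V_r$, the coordinates of $\xi$ and $z$ are independent, $\xi_i$ has law $\nu_{g_{\ell,i}}$ conditioned on $[0,10\ell\tau]$, and $z_t$ has mean $b_{\ell,t}$. Whp, for all $r$,
\begin{equation}\label{eq:incr}
\|g_r\|_\infty\le1/\tau,\qquad\|b_r\|_\infty\le7\ell^{-3},\qquad
\|p_r\|^2=O(2^{-r}\ell^2S),\qquad\|q_r\|^2\le4B\ell\beta_r .
\end{equation}
\end{lemma}

\begin{proof}
The likelihood of $\xi_i=x$ is proportional to $\exp(g_{\ell,i}x-\bar\alpha x^2/2)$, and that of $z_t$ is proportional to $\exp(h_{\ell,t}z_t)$. This proves the first statement.

Whp, all coordinates of all $\zeta_r$ and $\omega_r$ are at most $\sqrt\ell$ in absolute value. Then $\|\alpha_rU_r\|_\infty\le2\sqrt{\alpha_r\ell}$ and $\|\beta_rV_r\|_\infty\le2\sqrt{\beta_r\ell}$. Summing over $r$ gives the first two bounds. The last holds because $\tanh$ is $1$-Lipschitz. By~\eqref{eq:tilt}, $\|p_0\|^2\le2\|\theta^+\|^2+2e^2\ell^2n\mu^2$, and for $r\ge1$,
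\[
\|p_r\|^2\le n(e\ell\mu\tau)^2\cdot4\alpha_r\ell=4e^22^{-r}n\mu^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:easy}
From the $U_r$, the $V_r$ and fresh randomness, we can efficiently compute a matrix $Y$ that whp equals $az^\top+\vartheta b^\top+\Xi$. Here $\Xi$ has independent $\mathcal N(0,\sigma^2/2)$ entries and is independent of $(\xi,z,U_0)$.
\end{lemma}

\begin{proof}
For $r=1,\dots,\ell$, we can compute
\[
p_{r-1}V_r^\top+(\theta^++U_r)q_{r-1}^\top
=p_{r-1}z^\top+\vartheta q_{r-1}^\top+
\Bigl(\beta_r^{-1/2}p_{r-1}\omega_r^\top+\alpha_r^{-1/2}\zeta_rq_{r-1}^\top\Bigr).
\]
Condition on $\xi$, $z$ and all earlier rounds. The last bracket is then a centered Gaussian whose covariance $\Sigma_r$ is determined by the known vectors $p_{r-1}$ and $q_{r-1}$. By~\eqref{eq:incr} and~\eqref{eq:small}, whp
\[
\|\Sigma_r\|\le\frac{\|p_{r-1}\|^2}{\beta_r}+\frac{\|q_{r-1}\|^2}{\alpha_r}
\le O(\ell^9B\tau^2S)+8\ell^{-3}\le\frac{\sigma^2}{2\ell}.
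\]
When $\|\Sigma_r\|\le\sigma^2/(2\ell)$, add a fresh Gaussian with covariance $\frac{\sigma^2}{2\ell}I-\Sigma_r$, and let $\Xi_r$ be the total noise of the round. Otherwise add nothing and, for the analysis only, let $\Xi_r$ be a fresh Gaussian with covariance $\frac{\sigma^2}{2\ell}I$.

The conditional law of $\Xi_r$ is the same whatever the conditioning. Hence the $\Xi_r$ are independent of each other and of $(\xi,z,U_0)$. Let $Y$ be the sum of the $\ell$ computed matrices, and let $\Xi=\sum_r\Xi_r$. The signal terms telescope to $az^\top+\vartheta b^\top$.
\end{proof}

Let $\mathcal O$ consist of the $U_r$, the $V_r$ and $Y$. Since $Y$ is computed from the observations and fresh randomness, Lemma~\ref{lem:post} also describes the law of $(\xi,z)$ given $\mathcal O$.

\subsection{Taking the rest from a planted graph}

The input graph has $n$ left vertices and $\kappa=\lfloor\sqrt B/\ell\rfloor$ right parts, each of size $\lceil\sqrt B\rceil$. With $k$ as above, these parameters satisfy the hypotheses of the conjecture. Attach each index $t\in[B]$ to one right part, as evenly as possible.

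The reduction samples a pair $(\xi,z)$, generates $\mathcal O$ from it, and then discards the pair. Given $\mathcal O$, it draws two tables of independent entries:
\begin{itemize}
\item $f_{iu}\sim\pi_{g_{\ell,i}}$, for each worker $i$ and each left vertex $u$;
\item a sign $\chi_{tv}$ with mean $b_{\ell,t}$, for each $t\in[B]$ and each vertex $v$ in the part of $t$.
\end{itemize}
In the planted case, the unknown sets $P$ and $Q$ select a new pair. Let $\xi^*_i=\sum_{u\in P}f_{iu}$, and let $z^*_t=\chi_{tv}$, where $v$ is the vertex of $Q$ in the part of $t$. By Lemma~\ref{lem:post} and~\eqref{eq:tilt}, the triple $(\xi^*,z^*,\mathcal O)$ is within negligible total variation distance of $(\xi,z,\mathcal O)$.

\begin{lemma}\label{lem:matrix}
From the graph, $\mathcal O$ and the tables, we can efficiently compute $Z\in\mathbb R^{n\times B}$ such that the following hold up to negligible total variation distance.
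\begin{enumerate}
\item[(a)] In the planted case, $(\xi^*,z^*,U_0,Z)$ is distributed as $(\xi,z,U_0,\vartheta z^\top+\Xi')$, where $\Xi'$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $(\xi,z,U_0)$.
\item[(b)] In the null case, $Z$ is independent of the tables given $\mathcal O$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first turn edges into Gaussians, as in~\cite{MW,BBH}. Let $\phi_0$ and $\phi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\ell^{-1/2},1)$. On $[-\sqrt\ell/2,\sqrt\ell/2]$ we have $\phi_1\le e^{1/2}\phi_0<2\phi_0$, and both densities have negligible mass elsewhere. Replace each edge by a draw with density proportional to $\phi_1$ on this interval, and each non-edge by a draw with density proportional to $2\phi_0-\phi_1$ on it. Up to negligible distance, the result $R$ is a standard Gaussian matrix, plus $\ell^{-1/2}\one_P\one_Q^\top$ in the planted case.

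Define $F_{iu}=f_{iu}-A(g_{\ell-1,i})/k$. Define $H_{tv}=\chi_{tv}-b_{\ell-1,t}$ if $v$ is in the part of $t$, and $H_{tv}=0$ otherwise. Then
\begin{equation}\label{eq:FH}
F\one_P=\theta^++\xi^*-a,\qquad H\one_Q=z^*-b.
\end{equation}

To bound $\|F\|$ and $\|H\|$, we use the matrix Bernstein inequality~\cite[Theorem 1.6]{Tr}. Suppose an $n_1\times n_2$ matrix has independent centered entries bounded by $M$, and the variances in each row and each column sum to at most $s$. Then its norm exceeds $x$ with probability at most $(n_1+n_2)\exp(-x^2/(2s+2Mx/3))$. In our dimensions, its squared norm is therefore $O(\ell s+\ell^2M^2)$ whp.

Condition on an $\mathcal O$ that satisfies~\eqref{eq:incr}. The nonzero entries of $\E F$ and $\E H$ are $p_{\ell,i}/k$ and $q_{\ell,t}$. These are negligible, because of the factor $2^{-\ell}$ in~\eqref{eq:incr}. For $F-\E F$, we can take $M=\tau$ and, by~\eqref{eq:tilt}, $s=e\ell\mu\tau n/k$. For $H-\E H$, we can take $M=2$ and $s=O(\ell\sqrt B)$. Using~\eqref{eq:small} and $\tau\ge n^{-O(1)}$, whp
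\[
\|F\|^2=O\bigl(\ell^3\tau(\sqrt n\,\mu+\tau)\bigr)=O\bigl(\ell^3\sqrt{\Gamma/B}\bigr),
\qquad\|H\|^2=O(\ell^2\sqrt B).
\]
So the noise in $\sqrt\ell\,FRH^\top$ has a known covariance $\Sigma$ with
\begin{equation}\label{eq:cov}
\|\Sigma\|=\ell\|F\|^2\|H\|^2=O(\ell^6\sqrt\Gamma)=O(\ell^{-3/2})\le\sigma^2/2 .
\end{equation}
Let $Y'$ be $\sqrt\ell\,FRH^\top$ plus a fresh Gaussian with covariance $\frac{\sigma^2}2I-\Sigma$. If $\|\Sigma\|>\sigma^2/2$, let $Y'$ instead be a fresh Gaussian with covariance $\frac{\sigma^2}2I$. Output
\[
Z=Y-ab^\top+Y'.
\]

In the null case, $Y'$ is independent of $\mathcal O$ and the tables, which gives (b). In the planted case, condition on $\mathcal O$, the tables, $P$ and $Q$. By~\eqref{eq:FH}, whenever~\eqref{eq:cov} holds, $Y'$ is $(\theta^++\xi^*-a)(z^*-b)^\top$ plus independent $\mathcal N(0,\sigma^2/2)$ noise. We may replace $(\xi^*,z^*,\mathcal O)$ by $(\xi,z,\mathcal O)$ at negligible cost. Lemma~\ref{lem:easy} and~\eqref{eq:split} then give (a).
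\end{proof}

\subsection{Answering an adaptive learner}

The matrix $Z$ has only $B$ columns, while the learner may ask any worker about any of the $d$ points. We deal with this by hashing points to columns in a way that the learner cannot see.

\begin{theorem}\label{thm:hard}
Assume the $k$-BPC conjecture and~\eqref{eq:hard}. For every fixed $\epsilon<1/2$ and $\delta<1$, no polynomial-time algorithm with efficiently evaluable hypotheses $(\epsilon,\delta)$-learns $\mathcal C$ from $\theta$ with $G$ gold labels.
\end{theorem}

\begin{proof}
Given such a learner, we build a test for the planted graph.

\emph{Cloning.} Given a draw $W\sim\mathcal N(m,1/(4r))$, take independent $\gamma_1,\dots,\gamma_r\sim\mathcal N(0,1/4)$ with average $\bar\gamma$. The \emph{clones} $W+\gamma_j-\bar\gamma$ are independent $\mathcal N(m,1/4)$ variables. Compute $Z$ by Lemma~\ref{lem:matrix}, and make $\ell$ clones of each $Z_{it}$. If $G>0$, also make $G$ gold clones of each $\theta^+_i+U_{0,i}$. This is possible after adding noise, because $1/\alpha_0=\ell^3\tau^2\le1/(4G)$ by~\eqref{eq:small}.

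\emph{Simulation.} Draw the learner's unlabeled points in advance, which fixes the gold set. For each $j\in[d]$, draw an independent uniform sign $s_j$ and an independent uniform column $\psi(j)\in[B]$. Announce $s_j$ as the label of each gold point $x_j$. When worker $i$ is first asked about $x_j$, answer $s_j$ times the sign of an unused clone. Use one of that worker's gold clones if $x_j$ is gold, and a clone of $Z_{i,\psi(j)}$ otherwise. Repeated questions get the same answer. If the clones run out, or the learner exceeds its time or task limits, report ``null.''

\emph{The test.} From the learner's hypothesis $\hat c$, compute
\[
\lambda_t=\frac1d\sum_{\substack{j:\ \psi(j)=t\\ x_j\text{ not gold}}}s_j\,\hat c(x_j),
\qquad
\Psi=\sum_{\text{parts }E}\ \max_{v\in E}\ \sum_{t\text{ attached to }E}\lambda_t\chi_{tv}.
\]
Report ``planted'' if $\Psi\ge1/2-\epsilon$, and ``null'' otherwise.

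\emph{The planted case.} We work with the distribution in Lemma~\ref{lem:matrix}(a), and write $\vartheta^*=\theta^++\xi^*$. Put $y_j=s_j$ at gold points and $y_j=s_jz^*_{\psi(j)}$ elsewhere. Because of the signs $s_j$, the vector $y$ is uniform and independent of $(\xi^*,z^*,\psi)$.

Suppose first that there is an unlimited supply of independent clones. The answers are then exactly those of a crowd with target $y$ and skills $2\Phi(2\vartheta^*_i)-1$, where $\Phi$ is the normal distribution function. Since $2\Phi(2x)-1\ge x$ on $[0,1/2]$, this crowd meets $\theta$ whp by Lemma~\ref{lem:meets}. Moreover, the learner's transcript is independent of $\psi$. A worker is asked about at most $B$ points, so the probability that $\ell$ of them are hashed to a given column is at most $\binom B\ell B^{-\ell}\le1/\ell!$. By a union bound, whp the actual supply of clones suffices.

Thus $\hat c$ has error at most $\epsilon$ with probability at least $1-\delta-o(1)$. Choosing the vertices of $Q$ in the definition of $\Psi$ then gives
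\[
\Psi\ge\ip\lambda{z^*}=\frac1d\sum_{x_j\text{ not gold}}y_j\hat c(x_j)\ge1-2\epsilon-\frac Gd\ge\frac12-\epsilon .
\]

\emph{The null case.} By Lemma~\ref{lem:matrix}(b), $\lambda$ is independent of $\chi$ given $\mathcal O$. We always have $\|\lambda\|_1\le1$. Since $d\ge B$, whp each column receives at most $\ell d/B$ points, and then $\|\lambda\|^2\le\ell/B$. Condition on $\mathcal O$ and $\lambda$, and fix one vertex in each part. By~\eqref{eq:incr}, the corresponding sum has mean $\ip\lambda{b_\ell}\le7\ell^{-3}$. By Hoeffding's inequality, it reaches $1/2-\epsilon$ with probability $e^{-\Omega(B/\ell)}$. There are at most $e^{\sqrt B\ln B}$ choices of vertices, so the test reports ``planted'' with probability $o(1)$.

The test has advantage at least $1-\delta-o(1)$, which contradicts the conjecture.
\end{proof}

\subsection{Comparison to the baselines and to other work}

Since $\Gamma\ge n\mu^2$, the reliable majority assumed in~\cite{HR} is one way of having a large bottleneck. To see the other ways, let a fraction $\varphi$ of the workers have skill $\gamma$, and let the rest guess. If $B\gamma^2\gg1$ and learning is possible at all, then the only level that can be a bottleneck is $\tau=\gamma$. Efficient learning is therefore possible exactly when
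\[
G\gamma^2+B\gamma^4+Bn\varphi^2\gamma^4\gtrsim1.
\]
The last term has the same order as the condition for spectral and message-passing methods~\cite{KOS,SZ}. For $G=0$, $B\le d$, constant accuracy and polynomially related parameters, our theorems give the following numbers of workers, up to logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Task limit & Unlimited time & Polynomial time\\
\midrule
$B\ll\gamma^{-2}$ & $d/(B\varphi^2\gamma^2)$ & $d/(B\varphi^2\gamma^2)$\\
$\gamma^{-2}\ll B\ll\gamma^{-4}$ & $d/(B\varphi\gamma^2)$ & $d/(B\varphi\gamma^2)+1/(B\varphi^2\gamma^4)$\\
$B\gg\gamma^{-4}$ & $d/(B\varphi\gamma^2)$ & $d/(B\varphi\gamma^2)$\\
\bottomrule
\end{tabular}
\end{center}

For example, take $B=d=\gamma^{-3}$ and $\varphi=\gamma^t$ with $t>1$. About $\gamma^{-t-2}$ workers suffice with unlimited time, while an efficient learner needs about $\gamma^{-2t-1}$. The gap approaches a square as $t$ grows. For crowd sizes well inside this range, about $d^{2/3}$ gold labels are necessary and sufficient for efficient learning.

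The same example shows why all skill levels matter. Add two workers of skill $B^{-1/5}$ to such a crowd. They are easy to find, because they agree with each other, yet $\Gamma$ stays small and learning stays hard. So identifying the best workers is not enough. In contrast, adding a single worker of skill $B^{-1/7}$ makes $\Gamma$ large, and learning becomes easy without any gold labels.

\section{Variants and extensions}

\subsection{A weaker hardness assumption}

Suppose that the conjecture is assumed only for $k\le n^{1/2-\Omega(1)}$ and $\kappa\le(n')^{1/2-\Omega(1)}$. Then Theorem~\ref{thm:hard} still holds whenever $\Gamma\le n^{-\Omega(1)}$. Take $k=\lfloor n^{1/2-\iota}\rfloor$ and $\kappa=\lfloor B^{1/2-\iota}\rfloor$ for a small constant $\iota>0$. The bound on $\|\Sigma\|$ in~\eqref{eq:cov} grows by a factor of at most $(nB)^\iota$, which $\sqrt\Gamma$ absorbs. The rest of the proof is unchanged.

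\subsection{Labeling a fixed data set}

The proof of Theorem~\ref{thm:upper} labels any given set of $N\ge B$ distinct items correctly, and the lower bounds concern uniformly random labels on $d$ items. So with $N=d$, the same two thresholds hold for the classical problem of aggregating labels in the one-coin Dawid--Skene model, with adaptive assignment and a limit of $B$ tasks per worker. The lower bounds also apply to models that contain this one, such as the asymmetric noise model of~\cite{HR}.

\subsection{What remains open}

Our thresholds match only up to logarithmic factors, including one inside the argument of $S$, and Theorem~\ref{thm:stat} is for constant accuracy. The hard distribution is uniform on a shattered set, and the proof uses persistent noise and $B\le d$. We do not know whether the same barrier holds for natural continuous distributions. Finally, our gold points are drawn at random. It is open whether an efficient learner needs as many when it may choose them after seeing the crowd's answers.

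\end{document}
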